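# The Exact Correlation Boundary for Sure Screening in Ultrahigh-Dimensional Additive Models with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening methods are misled by irrelevant predictors that are highly correlated with relevant ones. We determine exactly how much correlation can be tolerated. We consider a fixed sparse additive model with Gaussian predictors, in which the relevant predictors have a fixed nonsingular covariance matrix and $\log n\ll\log p\ll n$. The irrelevant predictors may be arbitrarily collinear. Let $\rho$ be the largest absolute correlation between a relevant predictor and any other predictor. Let $\tau$ be the $L^2$ distance from the derivative of its component to the span of the derivatives of the other components, and let $\sigma^2$ be the error variance. The predictor can be retained in a list of size $p^{\beta+o(1)}$ when $n\tau^2(1-\rho^2)/(4\sigma^2\log p)$ asymptotically exceeds $1-\beta$. Below this boundary, with Gaussian errors, every method fails on some design. An extension of forward additive regression attains the boundary in $n^{1+o(1)}p$ operations, without knowing the components, the covariance matrix, or $\sigma$. For components that are not polynomials of degree at most two, the list can be reduced to one predictor per component at the boundary for $\beta=0$.

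*Key words and phrases:* Additive models, collinearity, forward regression, phase transition, sure screening, ultrahigh-dimensionality.

## 1. Introduction

When predictors greatly outnumber observations, an analysis usually begins by discarding most of them. Fan and Lv (2008) did this by ranking marginal correlations, and Fan, Feng, and Song (2011) carried the idea over to additive models. Such rankings can overlook a relevant predictor and favor its correlated neighbors. Penalized additive regression accounts for joint effects (Meier, van de Geer, and Bühlmann, 2009), but its selection guarantees and fast rates rest on conditions that limit collinearity.

Forward regression is another way to use joint effects. Wang (2009) proved its screening consistency in linear models, and Kozbur (2020) obtained sharp rates under a lower sparse eigenvalue bound. Zhong, Duan, and Zhu (2020) introduced forward additive regression (FAR). Their main empirical finding is its resistance to correlated irrelevant predictors. In one experiment they added 20 noisy copies of an important gene, each having correlation 0.8 with it, and only FAR rejected them all. Their stated assumptions restrict only the marginal laws of the predictors. Some joint restriction is nevertheless unavoidable, because no method can distinguish a predictor from an exact copy. This raises two questions. How close may the copies be? Does any other form of collinearity involving the irrelevant predictors prevent screening?

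Existing results do not settle these questions. Sharp selection boundaries for additive models are known in white noise, where correlation is absent (Butucea and Stepanova, 2017). Wahl (2014) allows dependence, using exhaustive search and a lower bound on the angles between all small disjoint groups of predictors. Zhang, Liu, and Yang (2026) treat linear models in which each relevant predictor has one correlated shadow. They show that a subset selection criterion succeeds when the squared signal times $1-\rho^2$ exceeds a sufficiently large multiple of $\sigma^2\log(np)/n$. For general ill-conditioned linear models, there are conditional computational barriers (Zhang, Wainwright, and Jordan, 2014; Lin, Mirrokni, and Woodruff, 2026).

In this study, we answer both questions for Gaussian predictors, a fixed set of components, and a fixed nonsingular law of the relevant predictors. For a relevant predictor $X_j$ with component $f_j$, put

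$$
\delta_j=1-\max_{i\ne j}\operatorname{corr}^2(X_i,X_j),\qquad
\tau_j^2=\min_{c:\,c_j=1}E\Big\{\sum_{l}c_lf_l'(X_l)\Big\}^2,\tag{1}
$$

where the sum runs over the relevant predictors. The worst-case boundary for retaining $X_j$ in a list of size $p^{\beta+o(1)}$ is

$$
\delta_j=\frac{4(1-\beta)\sigma^2\log p}{n\tau_j^2}.\tag{2}
$$

The result has three main features. First, the constant is exact under Gaussian errors. Exhaustive least squares can miss it by a factor of two. Second, the irrelevant predictors enter only through $\delta_j$. They may be exact linear combinations of one another and of the relevant predictors, so that sparse eigenvalues of order three vanish. Nonlinearity makes this possible: $\tau_j>0$ unless $f_j$ and another component are both affine. Third, the boundary is attained at almost the cost of marginal screening. FAR need not select the relevant predictors, but the linear span of its selections approaches every $X_j$ with $\tau_j>0$. From this span we build a pseudo-response that behaves like $X_j$ plus noise of variance $\sigma^2/\tau_j^2$.

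Several ingredients come from earlier work. The analysis of the forward step follows Barron et al. (2008). Estimating average derivatives through integration by parts goes back to Härdle and Stoker (1989) and Li (1992). Fornasier, Vybíral, and Daubechies (2021) identify ridge directions as rank-one matrices in a span of Hessians, using queries or a known design density. Davies and Eldar (2012) showed how several responses with a common support ease sparse recovery. We also use progressive mixtures (Yang and Barron, 1999) and the packing bound of Rankin (1955). To our knowledge, the boundary (2) and its attainment under unrestricted collinearity of the irrelevant predictors are new.

Section 2 describes the procedure, which we call resolving FAR (RFAR). Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs follow in the Supplementary Material.

## 2. RFAR

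### 2.1 Model Setup

We observe $n$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_p)^{\mathrm T}$ and

$$
Y=f+\varepsilon,\qquad f=\sum_{j\in\mathcal T}f_j(X_j),\qquad |\mathcal T|=p_0 .
$$

The predictors have mean zero and variance one, and $\rho_{ij}=E(X_iX_j)$. Let $\mathcal T_*\subseteq\mathcal T$ index the components that are not polynomials of degree at most two.

We write $\|\cdot\|_q$ for the $L^q$ norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $|\cdot|$ for the Euclidean or Frobenius norm. Let $\mathcal L$ be the linear span of the predictors in $L^2$. The number $x$ clipped to $[-A,A]$ is denoted by $[x]_A$.

Let $N=\min(\log p/\log n,\ n/\log p)$. The procedure has one tuning parameter, an integer $m\to\infty$ with $m^2=o(\log N)$. Put

$$
r_n=(\log p/n)^{1/2},\qquad \zeta=r_n/m^2,\qquad A=r_n^{-1/2}.
$$

Split the data into six pilot samples $\mathcal D_1,\dots,\mathcal D_6$, each of size $n_0=\lfloor n/m\rfloor$, and a main sample of size $n_1=n-6n_0$. The subscript $(k)$ denotes an empirical mean, norm, or inner product on $\mathcal D_k$.

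For a polynomial $\omega$ on $\mathbb R^K$, let $E_\circ\omega$ and $\|\omega\|_\circ$ be its mean and $L^2$ norm under $N(0,I_K)$. Define $(L_k\omega)(x)=x_k\omega(x)-\partial\omega(x)/\partial x_k$.

### 2.2 RFAR Algorithm

Fix $\beta\in[0,1)$, which determines the size of the list.

**Algorithm 1. Resolving Forward Additive Regression**

**Step 1 (Forward selection).** Run $m$ steps of FAR on $\mathcal D_1$. Each step adds the predictor that minimizes the residual sum of squares of the refitted additive model. Use cubic splines with knot spacing $1/m$ on $[-m,m]$, set to zero outside. Let $\mathcal V\subseteq\mathcal L$ be the linear span of the selected predictors. Choose a basis $\xi=(\xi_1,\dots,\xi_K)^{\mathrm T}$ of $\mathcal V$, $K\le m$, that is orthonormal on $\mathcal D_2$. We identify a polynomial $\omega$ with the variable $\omega(\xi)$.

**Step 2 (Grouping).** Compute

$$
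a_i=E_{(3)}(X_i\xi),\qquad \widehat B_1(\omega)=\{E_{(3)}(YL_k\omega)\}_k,\qquad \widehat B_2(\omega)=\{E_{(3)}(YL_kL_l\omega)\}_{k,l}.
$$

Partition $\mathbb R^K$ into cubes of side $\zeta/m$. Predictors whose vectors $a_i$ lie in the same cube form a group.

**Step 3 (Screening).** Do the following for every nonempty group, with cube center $a$, every $D,D'\in\{1,\dots,m\}$, and every $\kappa\in\{1/m,2/m,\dots,m\}$.

(3.1) *Pseudo-response.* Let $\omega$ attain

$$
J=\min_{\deg\omega\le D}\big\{\|\omega\|_\circ^2+\zeta^{-2}|\widehat B_1(\omega)-a|^2\big\}.
$$

Let $q$ be the least squares fit of $\omega Y$ on $\mathcal D_4$ by polynomials in $\xi$ of degree at most $D'$. Set

$$
R=\omega Y-q,\qquad U=a^{\mathrm T}\xi+[R]_A.\tag{3}
$$

(3.2) *Localization.* If $J>m$, retain nothing. Otherwise, let $i_0$ minimize $\|U-X_i\|_{(5)}$ over the group. Let $\mathcal C$ consist of the group members with $\|X_i-X_{i_0}\|_{(5)}\le mr_n$.

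(3.3) *Averaging.* Index the main sample by $t=1,\dots,n_1$. Define probability vectors on $\mathcal C$, and an element of $\mathcal L$, by

$$
\pi_t(i)\propto\exp\Big\{-\frac\kappa2\sum_{s<t}(U_s-X_{si})^2\Big\},\qquad
\widehat X=\frac1{n_1}\sum_{t=1}^{n_1}\sum_{i\in\mathcal C}\pi_t(i)X_i .
$$

(3.4) *Retention.* Visit $\mathcal C$ in increasing order of $\|X_i-\widehat X\|_{(5)}$. Mark $i$ if

$$
\|X_i-X_k\|_{(5)}^2>(2+1/m)\|X_i-\widehat X\|_{(5)}^2
$$

for every previously marked $k$. Retain the marked predictors and those with $\pi_{n_1+1}(i)\ge p^{-\beta}$.

Let $\widehat{\mathcal S}_\beta$ be the set of all retained predictors.

**Step 4 (Selection, for $\beta=0$).** Let $\mathcal E$ consist of all $i\le p$ with $|a_i|\ge1/2$ and

$$
\min_{\deg\omega\le m,\ E_\circ\omega=0}\big\{\|\omega\|_\circ^2+\zeta^{-2}|\widehat B_2(\omega)-a_ia_i^{\mathrm T}|^2\big\}\le m .
$$

Choose a maximal subset of $\mathcal E$ whose lines $\mathbb Ra_i$ make pairwise angles of at least $1/m$. For each chosen $i$, form $U$ by (3) with $a=a_i$, $D=m$, and $D'=1$. Select the $k\in\widehat{\mathcal S}_0$ that maximizes $|\langle U,X_k\rangle_{(6)}|$. Let $\widehat{\mathcal T}$ be the selected set.

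**Remark.** Every optimization over polynomials is a least squares or ridge problem of dimension at most $4^m$. The groups are disjoint, and (3.4) marks at most $2m+1$ predictors, as shown in Section S3. Hence the algorithm uses $npe^{O(m^2)}=n^{1+o(1)}p$ arithmetic operations and evaluations of elementary functions.

## 3. Theoretical Properties

We use the following assumptions.

(A1) $X$ is Gaussian. The number $p_0\ge1$ and the covariance matrix $\Sigma_{\mathcal T}$ of the relevant predictors are fixed, and $\Sigma_{\mathcal T}$ is nonsingular.

(A2) The components are fixed, nonconstant, and locally absolutely continuous, with $Ef_j'(X_j)^2<\infty$ and $Ef_j(X_j)^8<\infty$.

(A3) The error is independent of $X$ and has a fixed law, with mean zero, variance $\sigma^2>0$, and $E\varepsilon^8<\infty$.

(A4) $\log p/\log n\to\infty$ and $\log p/n\to0$.

The positions of the relevant predictors and the rest of the covariance matrix may change arbitrarily with $n$. The convergence in Theorems 1 and 2 is therefore uniform over these choices. Zhong, Duan, and Zhu (2020) also fix $p_0$. Their theory assumes bounded predictors, whereas (A1) is the setting of three of their four simulation examples.

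**Theorem 1 (Screening boundary).** *Suppose (A1)–(A4) hold, and fix $\beta\in[0,1)$ and $\eta>0$. With probability tending to one, $|\widehat{\mathcal S}_\beta|\le n^{p_0/2}p^\beta=p^{\beta+o(1)}$, and every $j\in\mathcal T$ with $\tau_j>0$ satisfies*

$$
\min_{i\in\widehat{\mathcal S}_\beta}(1-\rho_{ij}^2)\le(1+\eta)\frac{4(1-\beta)\sigma^2\log p}{n\tau_j^2}.\tag{4}
$$

*In particular, $P(j\in\widehat{\mathcal S}_\beta)\to1$ whenever*

$$
\liminf_{n\to\infty}\frac{n\tau_j^2\delta_j}{4\sigma^2\log p}>1-\beta .
$$

Inequality (4) needs no separation between relevant and irrelevant predictors. The next theorem removes the superfluous members of the list.

**Theorem 2 (Exact selection).** *Suppose (A1)–(A4) hold, and fix $\eta>0$. With probability tending to one, $\widehat{\mathcal T}=\{i(j):j\in\mathcal T_*\}$ for some indices satisfying*

$$
1-\rho_{i(j),j}^2\le(1+\eta)\frac{4\sigma^2\log p}{n\tau_j^2}.
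$$

*In particular, $P(\widehat{\mathcal T}=\mathcal T_*)\to1$ if $\liminf n\tau_j^2\delta_j/(4\sigma^2\log p)>1$ for every $j\in\mathcal T_*$.*

The model in Theorem 2 may also contain linear and quadratic components whose predictors are not identifiable. We next show that the constant cannot be improved.

**Theorem 3 (Converse).** *Fix any $\Sigma_{\mathcal T}$ and components allowed by (A1) and (A2), and single out component $j$. Suppose (A4) holds and $\varepsilon\sim N(0,\sigma^2)$ independently of $X$. Let $\beta\in[0,1)$ and $\gamma>0$ satisfy*

$$
\gamma\tau_j^2<4(1-\beta)\sigma^2 .
$$

*For large $n$ there are a Gaussian design and a family of placements of the relevant predictors, each satisfying (A1) and $\delta_j=\gamma\log p/n$, with the following property. Every procedure that retains at most $p^{\beta+o(1)}$ predictors retains the predictor of component $j$ with probability tending to zero, on average over the placements. This holds even if the procedure knows the components, the covariance matrix, and $\sigma$.*

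The converse concerns one predictor at a time. Its design may give the other relevant predictors close copies as well.

Without compatibility conditions, the usual bounds on squared prediction error for convex additive estimators contain the slow term $(\log p/n)^{1/2}$ (Haris, Simon, and Shojaie, 2022). In our setting, Theorem 2 gives the fast term.

**Corollary 1 (Prediction).** *Suppose (A1)–(A4) hold, and the components and their first $d\ge1$ derivatives have a known bound. Refitting on $\widehat{\mathcal T}$ with an independent sample of size $n$ gives an estimator with*

$$
\|\widehat f-f\|^2=O_p\Big\{\frac{\log p}{n}+\Big(\frac{\log^{3/2}n}{n}\Big)^{2d/(2d+1)}\Big\}.
$$

*No condition on the gaps $\delta_j$ is required.*

## 4. Examples

The examples are analytical. In the last two, $Z_1,Z_2$ are independent standard normal variables and $X_\theta=Z_1\cos\theta+Z_2\sin\theta$. We write $H_k$ for the orthonormal Hermite polynomials.

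**Example 1 (The constant).** Suppose the relevant predictors are independent. Put $\mu_l=Ef_l'(X_l)$ and $v_l=\operatorname{var}f_l'(X_l)$. Minimizing (1) gives

$$
\tau_j^2=v_j+\frac{\mu_j^2}{1+\sum_{l\ne j}\mu_l^2/v_l}.
$$

If another component is affine, the second term is zero. Only the nonlinear part of $f_j$ then helps to distinguish $X_j$ from its copies in the worst case.

**Example 2 (Noisy copies).** Following the artificial-gene experiment, let $Y=X_1+\varepsilon$ and $X_i=(1-\delta)^{1/2}X_1+\delta^{1/2}G_i$ for $i\ge2$. Here the $G_i$ are independent standard normal variables and $\delta=\gamma\log p/n$. Compare the sums $\mathrm{RSS}_i=\sum_t(Y_t-X_{ti})^2$.

Uniformly in $i\ge2$, $\sum_t(X_{ti}-X_{t1})^2=n\delta\{1+o_p(1)\}$. Given the errors, the sums $\sum_t\varepsilon_tG_{ti}$ are independent normal variables. Hence

$$
\min_{i\ge2}\mathrm{RSS}_i-\mathrm{RSS}_1=\{\gamma-2\sigma(2\gamma)^{1/2}+o_p(1)\}\log p .
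$$

Least squares therefore prefers a copy when $\gamma<8\sigma^2$, even with the component known. RFAR retains $X_1$ in a list of size at most $n^{1/2}$ when $\gamma>4\sigma^2$.

**Example 3 (FAR alone is insufficient).** Let $f=H_3(X_h)-H_3(X_{-h})$, and include the irrelevant predictors $X_{\pi/6},X_{-\pi/6},X_{\pi/2}$. Consider population FAR with unrestricted univariate functions. We have $\langle H_3(X_\theta),H_3(X_\phi)\rangle=\cos^3(\theta-\phi)$. As $h\to0$, the correlation of $f$ with $H_3(X_\theta)$ tends to $\sqrt3\cos^2\theta\sin\theta$.

In this limit, the first step selects $X_{\pi/6}$ or its mirror image and explains $27/64$ of the variance of $f$. The other of the two then raises this fraction to $27/28$, compared with $27/37$ for a relevant predictor and $3/7$ for $X_{\pi/2}$. At the third step the gain from a relevant predictor tends to zero, while $X_{\pi/2}$ gives an exact fit. Thus, for small fixed $h$, FAR fits $f$ perfectly using only irrelevant predictors. Theorem 2 still applies.

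**Example 4 (Quadratic components).** We have $X_\theta^2+X_{\theta+\pi/2}^2=Z_1^2+Z_2^2$ for every $\theta$. Include the predictors with $\theta=k\pi/(2M)$, $0\le k<2M$. Then $M$ disjoint supports give the same distribution, and all gaps equal $\sin^2\{\pi/(2M)\}$. Taking $M$ to be a small multiple of $(n/\log p)^{1/2}$ places these gaps above (2). Hence Theorem 2 cannot include all quadratic components, and the list in Theorem 1 cannot in general be bounded.

## 5. Conclusion

For a fixed additive model with Gaussian predictors and nonsingular $\Sigma_{\mathcal T}$, the worst-case difficulty of retaining a relevant predictor is determined by $n\tau_j^2\delta_j/(4\sigma^2\log p)$. This number gives the optimal exponent of the list size, and an extension of FAR attains it in nearly linear time.

The results are asymptotic. The tuning parameter grows slowly, and we have not studied finite-sample performance. Gaussianity is used in constructing the pseudo-response. The exact boundary for non-Gaussian designs, or for a growing number of components, remains open.

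## Supplementary Material

### S1. Preliminaries and the forward step

We abbreviate "with probability tending to one" as whp. Constants $C$ may depend on the fixed quantities in (A1)–(A3), and on other quantities declared fixed. Population norms of estimated functions are computed conditionally on the samples used to construct them. For every $C$, the choice of $m$ gives

$$
e^{Cm^2}\big\{(\log n/n_0)^{1/2}+r_n^{5/4}\big\}=o(\zeta/m).\tag{S1}
$$

We use the following standard facts (Janson, 1997).

- Polynomials are dense in Gaussian $L^q$, $q<\infty$.
- A Gaussian polynomial $P$ of degree $D$ satisfies $\|P\|_q\le(q-1)^{D/2}\|P\|$ for $q\ge2$.
- For unit $u,w\in\mathcal L$, $\langle H_k(u),H_l(w)\rangle=1\{k=l\}\langle u,w\rangle^k$.
- Under (A2), the series $f_j=\sum_k\theta_{jk}H_k$ and its derivative converge in $L^2$.

For $w\in\mathcal L$ and $\omega\in L^2$, define

$$
\partial_w=\sum_i\langle X_i,w\rangle\frac{\partial}{\partial x_i},\qquad
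b(\omega)=\sum_{l\in\mathcal T}E\{\omega f_l'(X_l)\}X_l\in\mathcal L .
$$

For polynomial $\omega$, Gaussian integration by parts gives

$$
\langle b(\omega),w\rangle=E\{Y(\omega w-\partial_w\omega)\}.\tag{S2}
$$

Let $\mathcal I$ be the span of the predictors with nonaffine components and of the single variable $\sum_{l:\,f_l\text{ affine}}f_l'X_l$. Both $f$ and all $f_l'(X_l)$ are functions of a fixed orthonormal basis $e$ of $\mathcal I$.

**Lemma 1.** *The range of $b$ is $\mathcal I$. We have $\tau_j>0$ if and only if $f_j$ is nonaffine or is the only affine component. In that case $X_j\in\mathcal I$, and some function $\omega_j^*$ of $e$ satisfies $b(\omega_j^*)=X_j$ and $\|\omega_j^*\|=1/\tau_j$. Moreover, $\|b(\omega)-X_j\|=o(1)$ implies $\|\omega\|\ge1/\tau_j-o(1)$.*

*Proof.* By the Schur product theorem, every positive integer entrywise power of $\Sigma_{\mathcal T}$ has smallest eigenvalue at least $\lambda_{\min}(\Sigma_{\mathcal T})$. Hermite expansion therefore gives

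$$
\operatorname{var}\sum_lh_l(X_l)\ge\lambda_{\min}(\Sigma_{\mathcal T})\sum_l\operatorname{var}h_l(X_l);
$$

see also Guo and Zhang (2019). Thus $1$ and the nonconstant $f_l'(X_l)$ are linearly independent. This proves the first two assertions.

Let $c$ attain (1), and put $g=\sum_lc_lf_l'(X_l)$. The normal equations give $b(g)=\tau_j^2X_j$, so we may take $\omega_j^*=g/\tau_j^2$. Finally, $\|b(\omega)-X_j\|=o(1)$ implies $\langle\omega,g\rangle=1+o(1)$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $P_{\mathcal V}$ denote orthogonal projection onto $\mathcal V$.

**Lemma 2.** *(a) We have $\sup\{\|u-P_{\mathcal V}u\|:u\in\mathcal I,\ \|u\|=1\}=o_p(1)$.*

*(b) If $\tau_j>0$ and $\eta>0$, there is a fixed $D$ such that, whp, some polynomial $\widetilde\omega$ in $\xi$ of degree at most $D$ satisfies $b(\widetilde\omega)=X_j$ and $\|\widetilde\omega\|\le1/\tau_j+\eta$.*

*Proof.* (a) Choose splines $h_j$ from Step 1 with $\|h_j(X_j)-f_j(X_j)\|\to0$. Put $h=\sum_jh_j(X_j)$ and $B=\sum_j\|h_j(X_j)\|_{(1)}=O_p(1)$. Then $\|Y-h\|_{(1)}^2=\sigma^2+o_p(1)$.

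Let $z$ be a FAR residual, and let $g$ be the decrease in mean squared residual at the next step. Since $z$ is orthogonal to the current fit, and the next step is optimal,

$$
\|z\|_{(1)}^2-\|Y-h\|_{(1)}^2\le2\langle z,h\rangle_{(1)}\le2B\sqrt g .
$$

One of the $m$ steps has $g\le\|Y\|_{(1)}^2/m$. Hence the final fit $F$ satisfies $\|Y-F\|_{(1)}^2\le\sigma^2+o_p(1)$.

The fit lies in one of at most $p^m$ linear spaces of dimension $O(m^3)$. For fixed $M$, apply the Vapnik–Chervonenkis inequality to the level sets of $\min\{(Y-F)^2,4M^2\}$, with a union bound over these spaces. The empirical and population means differ uniformly by

$$
O_p\big[M^2\{(m^3\log n+m\log p)/n_0\}^{1/2}\big]=o_p(1).
$$

Thus $\|[Y]_M-[F]_M\|\le\sigma+o_p(1)$. Since $F$ is a function of $\xi$,

$$
\{\sigma^2+\|f-E(f\mid\xi)\|^2\}^{1/2}\le\|Y-[F]_M\|\le\sigma+\|Y-[Y]_M\|+o_p(1).
$$

Letting $M\to\infty$ shows that $\|f-E(f\mid\xi)\|=o_p(1)$.

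By density, there are fixed polynomials $\omega_k(e)$ with $b(\omega_k)=e_k$. For a unit $w\in\mathcal L$ orthogonal to $\mathcal V$, integration along $w$ gives $E(\omega_kw-\partial_w\omega_k\mid\xi)=0$. By (S2), $|\langle e_k,w\rangle|\le C\|f-E(f\mid\xi)\|$. This proves (a).

(b) Approximate $\omega_j^*$ closely by a fixed polynomial in $e$. Replace $e$ by $P_{\mathcal V}e$ in this polynomial and in the $\omega_k$. By (a), each changes by $o_p(1)$ in every fixed $L^q$. The images under $b$ of the modified $\omega_k$ lie in $\mathcal I$ and converge to the basis $e$. Adding a small linear combination of the modified $\omega_k$ therefore makes the equation $b(\widetilde\omega)=X_j$ exact. ∎

### S2. The pseudo-response

Put $\Gamma=E(\xi\xi^{\mathrm T})$, and write $\bar u=E(u\xi)$ for $u\in\mathcal L$. Let $f_{l,m}$ be the Hermite series of $f_l$ truncated at degree $m+2$, and put $g_l(\omega)=E\{\omega f_{l,m}''(X_l)\}$.

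**Lemma 3.** *The following hold whp.*

*(a) We have $|\Gamma-I|=o(\zeta)$. For all $j\in\mathcal T$ and $i\le p$,*

$$
|a_j-\bar X_j|=o(\zeta),\qquad |a_i|\le2,\qquad |a_i-a_j-(\bar X_i-\bar X_j)|\le Cmr_n\|X_i-X_j\|.
$$

*(b) Uniformly over polynomials of degree at most $m$ with $\|\omega\|_\circ=1$, each of*

$$
|\widehat B_1(\omega)-\overline{b(\omega)}|,\qquad
\Big|\widehat B_2(\omega)-\sum_{l\in\mathcal T}g_l(\omega)\bar X_l\bar X_l^{\mathrm T}\Big|,\qquad
\big|\|\omega\|-1\big|,\qquad |E\omega-E_\circ\omega|
$$

*is $o(\zeta/m)$.*

*Proof.* Given $\mathcal D_1$, take a population orthonormal basis of $\mathcal V$. Its Gram matrix on $\mathcal D_2$ is $I+O_p(m/\sqrt{n_0})$, so $|\Gamma-I|=O_p(m/\sqrt{n_0})$. Chebyshev's inequality gives the bound for $a_j$. The remaining bounds in (a) follow from Bernstein's inequality for products of Gaussian variables and a union bound.

For (b), replace $L_k\omega$ by $\xi_k\omega-(\Gamma\nabla\omega)_k$, and replace empirical means by expectations. One and two integrations by parts then turn $\widehat B_1$ and $\widehat B_2$ into their stated targets. For the second, we may first truncate each $f_l$, because $Y$ is multiplied by a polynomial of degree at most $m+2$.

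The number of monomials involved, their coefficients, and their moments of any fixed order are at most $e^{Cm^2}$. Applying Chebyshev's inequality to the monomials bounds the total cost of the replacements by $O_p(e^{Cm^2}/\sqrt{n_0})$. Writing $\xi=\Gamma^{1/2}\xi^\circ$, with $\xi^\circ$ standard normal, gives the same bound for the last two quantities. Now use (S1). ∎

By Lemmas 2(a) and 3(a), whp,

$$
|\bar u|=\{1+o(1)\}\|u\|\quad\text{uniformly over }u\in\mathcal I.\tag{S3}
$$

**Lemma 4.** *Let $\tau_j>0$, $1\le s\le\sqrt m$, and $1\le D,D'\le m$. Suppose that $a$ and $\lambda$ are determined by $\mathcal D_1,\mathcal D_2,\mathcal D_3$, and that $|\lambda|\le3$, $|a-\lambda\bar X_j|\le Cs\zeta$, and $J\le Cs^2$. Then, whp, $\|R\|_7\le e^{Cm^2}$ and*

$$
|\langle U-\lambda X_j,u\rangle|\le Cs\zeta\|u\|\quad\text{for all }u\in\mathcal L .
$$

*Proof.* The bound on $J$ and Lemma 3 give $|\overline{b(\omega)}-\lambda\bar X_j|\le Cs\zeta$. Since $b(\omega)-\lambda X_j$ belongs to $\mathcal I$, (S3) gives

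$$
\|b(\omega)-\lambda X_j\|\le Cs\zeta.\tag{S4}
$$

Let $\Pi$ be population projection onto the polynomials in $\xi$ of degree at most $D'$. An orthonormal basis of this space has at most $4^m$ elements, each with $L^4$ norm at most $3^{m/2}$. Apply Chebyshev's inequality to its empirical Gram matrix and to its inner products with $\omega Y$. Whp,

$$
\|q-\Pi(\omega Y)\|\le e^{Cm^2}/\sqrt{n_0}=o(\zeta).
$$

Hölder's inequality and the polynomial moment bound give $\|R\|_7\le e^{Cm^2}$. By (S1),

$$
\|R-[R]_A\|\le\|R\|_7^{7/2}A^{-5/2}=o(\zeta).
$$

The variable $\omega Y-\Pi(\omega Y)$ is orthogonal to $\mathcal V$. If $w\in\mathcal L$ is orthogonal to $\mathcal V$, then $w$ is independent of $\xi$ and $\partial_w\omega=0$. By (S2), the inner product of this variable with $w$ equals $\langle b(\omega),w\rangle$. Its projection onto $\mathcal L$ is therefore exactly $(I-P_{\mathcal V})b(\omega)$.

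Finally, $P_{\mathcal V}X_j=\bar X_j^{\mathrm T}\Gamma^{-1}\xi$, so $\|a^{\mathrm T}\xi-\lambda P_{\mathcal V}X_j\|\le Cs\zeta$. Adding the two projections and using (S4) proves the claim. ∎

**Lemma 5.** *Let $\tau_j>0$, $v=\sigma^2/\tau_j^2$, and $\eta\in(0,1)$. There are fixed $D,D'$ such that the following hold whp for the group containing $j$, with $W=U-X_j$. We have $J\le C$ and $\|R\|_7+\|W\|_7\le C$, and for all $u\in\mathcal L$,*

$$
|\langle W,u\rangle|\le C\zeta\|u\|.\tag{S5}
$$

*For all $w\in\mathcal L$ orthogonal to $\mathcal V$,*

$$
(1-\eta)v\|w\|^2\le\|Ww\|^2\le(1+\eta)v\|w\|^2.\tag{S6}
$$

*Proof.* The cube center satisfies $|a-\bar X_j|=o(\zeta)$. For a small $\eta_1>0$, take $D$ and $\widetilde\omega$ from Lemma 2(b). Using $\widetilde\omega$ in the definition of $J$ gives $J\le(1/\tau_j+\eta_1)^2+o(1)$. Lemma 4 with $s=\lambda=1$ yields (S5). Lemma 1 and (S4) yield

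$$
1/\tau_j-o(1)\le\|\omega\|\le1/\tau_j+\eta_1+o(1).\tag{S7}
$$

For fixed degrees, the moment bounds in the proof of Lemma 4 are constants.

Choose a fixed polynomial $P^\circ$ with $\|f-P^\circ(e)\|_4\le\eta_2$. Put $P=P^\circ(P_{\mathcal V}e)$ and $D'=D+\deg P^\circ$. Then $\|f-P\|_4\le\eta_2+o(1)$, and

$$
\begin{aligned}
W-\omega\varepsilon={}&(a^{\mathrm T}\xi-X_j)+([R]_A-R)+\{\Pi(\omega Y)-q\}\\
&+\omega(f-P)-\Pi\{\omega(f-P)\}.
\end{aligned}
$$

Multiply by a unit $w\perp\mathcal V$ and take $L^2$ norms. The first two terms contribute $o(1)$, since they tend to zero in $L^3$. The third and fifth are independent of $w$, so they contribute $o(1)$ and at most $\|\omega\|_4\|f-P\|_4$, respectively. The fourth contributes at most $\|\omega\|_8\|f-P\|_4\|w\|_8$. Hence

$$
\|(W-\omega\varepsilon)w\|\le C_D\eta_2+o(1),
$$

where $C_D$ does not depend on $\eta_2$. Also, $\|\omega\varepsilon w\|=\sigma\|\omega\|$. In view of (S7), choosing first $\eta_1$ and then $\eta_2$ small proves (S6). ∎

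We need one concentration bound. For a unit $u\in\mathcal L$ and an integer $k\ge2$,

$$
E\big|[R]_Au\big|^k\le A^{k-2}\|R\|_4^2(Eu^{2k})^{1/2}\le Ck!\,\|R\|_4^2(CA)^{k-2}.
$$

Let $F=G+[R]_A$, with $G\in\mathcal L$ and $\|G\|\le C$. Take $M$ unit elements $u\in\mathcal L$ and a pilot sample $\mathcal D_l$ independent of all these choices. With $x=\log(nM)$, Bernstein's inequality gives, whp,

$$
\max_u|\langle F,u\rangle_{(l)}-\langle F,u\rangle|\le C\big\{(1+\|R\|_4)(x/n_0)^{1/2}+Ax/n_0\big\}.\tag{S8}
$$

### S3. Proof of Theorem 1

*Size of the list.* Put $y_i=X_i-\widehat X$. If $k$ is marked before $i$, then

$$
2\langle y_i,y_k\rangle_{(5)}<-\|y_i\|_{(5)}^2/m\le-\|y_i\|_{(5)}\|y_k\|_{(5)}/m .
$$

If $M\ge2$ predictors are marked, their vectors are thus nonzero, with pairwise cosines below $-1/(2m)$. The squared norm of the sum of the normalized vectors is nonnegative, so $M\le2m+1$. Each run of (3.4) therefore retains at most $p^\beta+2m+1$ predictors.

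By Lemma 3, a cube center with $J\le m$ has norm at most 3 and lies within $2\sqrt m\,\zeta$ of $\{\bar u:u\in\mathcal I\}$. This subspace has dimension at most $p_0$. Cover its ball of radius 3 by $(C/\zeta)^{p_0}$ balls of radius $\zeta$. At most $(Cm^{3/2})^m$ cube centers lie within $2\sqrt m\,\zeta$ of each. There are $m^4$ runs per cube, so whp

$$
|\widehat{\mathcal S}_\beta|\le e^{Cm^2}r_n^{-p_0}p^\beta\le n^{p_0/2}p^\beta .
$$

*Localization.* Fix $j$ with $\tau_j>0$ and a small $\eta>0$. Consider its group, with $D,D'$ from Lemma 5. For large $n$ the grid contains a $\kappa$ with

$$
1-\eta\le\kappa v\le1/(1+\eta).
$$

We analyze this run. Write $\Delta_i=X_i-X_j$. By Bernstein's inequality, whp for all $i,k$,

$$
|\langle\Delta_i,\Delta_k\rangle_{(5)}-\langle\Delta_i,\Delta_k\rangle|\le C\sqrt m\,r_n\|\Delta_i\|\|\Delta_k\|.\tag{S9}
$$

The definition of $i_0$, (S5), and (S8) give

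$$
\|\Delta_{i_0}\|_{(5)}^2\le2\langle W,\Delta_{i_0}\rangle_{(5)}\le C\sqrt m\,r_n\|\Delta_{i_0}\| .
$$

Hence $\|\Delta_{i_0}\|\le C\sqrt m\,r_n$ and $j\in\mathcal C$. Put $r=mr_n$. By (S9) and Lemma 3(a), every $\Delta$ in the convex hull of $\{\Delta_i:i\in\mathcal C\}$ satisfies

$$
\|\Delta\|\le2r,\qquad\|P_{\mathcal V}\Delta\|\le C(\zeta+mr_nr)\le C\zeta .
$$

Both $\zeta r$ and $r^3$ are $o(r_n^2)$. Thus (S5) and (S6) imply, uniformly on this convex hull,

$$
\langle W,\Delta\rangle=o(r_n^2),\qquad
\big|\|W\Delta\|^2-v\|\Delta\|^2\big|\le\eta v\|\Delta\|^2+o(r_n^2).\tag{S10}
$$

*Averaging.* Condition on pilot samples for which these bounds hold. Define

$$
\ell_t(i)=\kappa W_t\Delta_{ti}-\frac\kappa2\Delta_{ti}^2,\qquad
Z_t=\sum_i\pi_t(i)e^{\ell_t(i)},\qquad
M_t=\sum_i\pi_t(i)\Delta_i\in\mathcal L .
$$

The weights satisfy

$$
\pi_{n_1+1}(j)=\Big(|\mathcal C|\prod_{t=1}^{n_1}Z_t\Big)^{-1}.\tag{S11}
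$$

We have $\|\ell_t(i)\|_6\le Cr$. Moreover, $|W|\le A+|a^{\mathrm T}\xi-X_j|$ and $Ar\to0$, so Gaussian tails give $\|e^{|\ell_t(i)|}\|_6\le C$. Taylor's formula, Hölder's inequality, and (S10) now give

$$
Ee^{\ell_t(i)}=1-\frac\kappa2\|\Delta_i\|^2+\frac{\kappa^2}2\|W\Delta_i\|^2+o(r_n^2)\le1+o(r_n^2).
$$

They also give $\|e^{\ell_t(i)}-1-\kappa W_t\Delta_{ti}\|\le Cr^2$ and $\|e^{\ell_t(i)}-1\|_3\le Cr$.

Let $E_t$ denote expectation given the main observations before $t$. Averaging these bounds over $\pi_t$ and using (S10) for $M_t$, we obtain

$$
E_tZ_t\le1+o(r_n^2),\qquad E_t|Z_t-1|^3=o(r_n^2),
$$

$$
E_t(Z_t-1)^2\ge(1-\eta)\kappa^2v\|M_t\|^2-o(r_n^2).
$$

The remainders are uniform in $t$ and in the past. The fourth derivative of $z^\eta$ is negative, so

$$
z^\eta\le1+\eta(z-1)-\tfrac12\eta(1-\eta)(z-1)^2+|z-1|^3\qquad(z>0).
$$

Since $\kappa^2v\ge(1-\eta)^2/v$, it follows that

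$$
E_tZ_t^\eta\le\exp\Big\{-\frac{\eta(1-\eta)^4}{2v}\|M_t\|^2+o(r_n^2)\Big\}.
$$

Dividing each $Z_t^\eta$ by this bound and multiplying over $t$ gives a nonnegative supermartingale. By Markov's inequality, its final value is at most $\exp(\sqrt{\log p})$ whp. Combine this with (S11), $|\mathcal C|\le p$, and Jensen's inequality $\sum_t\|M_t\|^2\ge n_1\|\widehat X-X_j\|^2$. Whp,

$$
\log\pi_{n_1+1}(j)\ge-\{1+o(1)\}\log p+\frac{(1-\eta)^4n_1}{2v}\|\widehat X-X_j\|^2.\tag{S12}
$$

*Retention.* If $j$ is retained, (4) is immediate. Otherwise $\pi_{n_1+1}(j)<p^{-\beta}$. As $n_1/n\to1$, (S12) gives

$$
\|\widehat X-X_j\|^2\le\frac{2(1-\beta)v+o(1)}{(1-\eta)^4}\,r_n^2 .
$$

Since $j$ is not marked, some marked $i$ has $\|\Delta_i\|_{(5)}^2\le(2+1/m)\|\widehat X-X_j\|_{(5)}^2$. By (S9), empirical and population squared norms differ by $o(r_n^2)$ on the convex hull. Therefore

$$
1-\rho_{ij}^2\le\|\Delta_i\|^2\le\frac{4(1-\beta)v+o(1)}{(1-\eta)^4}\,r_n^2 .
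$$

Since $\eta$ is arbitrary and $p_0$ is fixed, (4) follows. If $\delta_j$ exceeds the right side of (4), only $i=j$ can attain the minimum. ∎

### S4. Proof of Theorem 2

*The set $\mathcal E$ contains $\mathcal T_*$.* Fix $j\in\mathcal T_*$ and $k\ge3$ with $\theta_{jk}\ne0$. By Lemma 2(a), the Gram matrix of $\{P_{\mathcal V}X_l:l\in\mathcal T_*\}$ converges to a nonsingular matrix. Thus there is a unit $u\in\mathcal V$ orthogonal to $X_l$ for $l\in\mathcal T_*\setminus\{j\}$, with $\langle u,X_j\rangle$ bounded away from zero. For large $n$,

$$
g_l\{H_{k-2}(u)\}=\{k(k-1)\}^{1/2}\theta_{lk}\langle u,X_l\rangle^{k-2}.
$$

This vanishes for every $l\in\mathcal T\setminus\{j\}$. Hence a bounded multiple $\omega$ of $H_{k-2}(u)$ has $g_l(\omega)=1\{l=j\}$. It has mean zero, so $E_\circ\omega=o(\zeta)$ by Lemma 3. That lemma then gives

$$
|\widehat B_2(\omega-E_\circ\omega)-a_ja_j^{\mathrm T}|=o(\zeta).
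$$

Since $|a_j|\to1$, we have $j\in\mathcal E$ whp.

*Every member of $\mathcal E$ points along a relevant predictor.* For $l\notin\mathcal T_*$, $g_l(\omega)$ is a fixed multiple of $E\omega$. Thus, for $i\in\mathcal E$, Lemma 3 provides numbers $g_l$ with

$$
\Big|a_ia_i^{\mathrm T}-\sum_{l\in\mathcal T_*}g_l\bar X_l\bar X_l^{\mathrm T}\Big|\le2\sqrt m\,\zeta .
$$

In particular, $\mathcal E$ is empty if $\mathcal T_*$ is empty. Otherwise, write $a_i=\sum_{l\in\mathcal T_*}\alpha_l\bar X_l+a^\perp$, with $a^\perp$ orthogonal to these $\bar X_l$. Applying the displayed matrix to $a^\perp$ gives $|a^\perp|\le4\sqrt m\,\zeta$.

By (S3), the basis dual to the $\bar X_l$ has bounded norms. Evaluating the matrix at two distinct dual vectors gives $|\alpha_l\alpha_{l'}|\le C\sqrt m\,\zeta$ for $l\ne l'$. The largest $|\alpha_l|$ is bounded away from zero, because $|a_i|\ge1/2$. Consequently, for some $j\in\mathcal T_*$,

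$$
|a_i-\lambda\bar X_j|\le C\sqrt m\,\zeta,\qquad1/3\le|\lambda|\le3.\tag{S13}
$$

The lines $\mathbb R\bar X_j$ are separated by angles bounded away from zero, and $\sqrt m\,\zeta=o(1/m)$. Step 4 therefore chooses exactly one representative for each $j\in\mathcal T_*$.

*The final comparison.* For the representative of $j$, insert $\lambda\widetilde\omega$ from Lemma 2(b) in the definition of $J$. By (S13), $J\le Cm$, so Lemma 4 applies with $s=\sqrt m$. Replacing $U$ by $-U$ if necessary, assume $\lambda>0$.

The sample $\mathcal D_6$ is independent of $U$ and $\widehat{\mathcal S}_0$, and $\log|\widehat{\mathcal S}_0|=O(\log n)$. By Lemma 4, (S8), and (S1), uniformly over $Z\in\{\pm X_i:i\in\widehat{\mathcal S}_0\}$,

$$
\langle U,Z-X_j\rangle_{(6)}=-\frac\lambda2\|Z-X_j\|^2+o(r_n)\|Z-X_j\| .
$$

Let $d_1$ be the distance from $X_j$ to the maximizing $Z$, and let $d_0$ be the smallest distance from $X_j$ to this set. Comparing the two gives $d_1^2-d_0^2\le o(r_n)(d_1+d_0)$, so $d_1\le d_0+o(r_n)$.

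Section S3 shows that $d_0^2\le\{4\sigma^2/\tau_j^2+o_p(1)\}r_n^2$. Since $1-\rho_{i(j),j}^2\le d_1^2$, the theorem follows. ∎

### S5. Proof of Theorem 3

Let $c$ attain (1), and define $t\to0$ by $2t-t^2=\gamma\log p/n$. Put $M=\lfloor p/p_0\rfloor$. Form $M$ blocks of $p_0$ predictors,

$$
X^{(k)}=Z+\sqrt t\,c\,G_k,\qquad Z\sim N(0,\Sigma_{\mathcal T}-tcc^{\mathrm T}),
$$

where the $G_k$ are independent standard normal variables, independent of $Z$. Fill any remaining positions with independent standard normal variables.

Each block has covariance $\Sigma_{\mathcal T}$. The $j$th coordinates of distinct blocks have correlation $1-t$. Their correlations with all other coordinates stay bounded away from $\pm1$. Let $P_k$ be the law of the data, augmented by $Z$, when block $k$ is relevant. Under each $P_k$, $\delta_j=\gamma\log p/n$ for large $n$.

Regard $f$ as a function on $\mathbb R^{p_0}$. The function $f^\circ(Z)=E\{f(X^{(k)})\mid Z\}$ does not depend on $k$. Let $P_0$ have the same design and response $f^\circ(Z)+\varepsilon$. Put $D_f=f(X^{(k)})-f^\circ(Z)$. The Gaussian Poincaré inequality $\operatorname{var}h(G)\le Eh'(G)^2$, applied to $G_k$, gives

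$$
ED_f^2\le t\,E\Big\{\sum_lc_lf_l'(X_l^{(k)})\Big\}^2=t\tau_j^2.\tag{S14}
$$

Let $S$ be the sum of $D_f^2$ over the sample. We claim that

$$
S\le nt\{\tau_j^2+o_p(1)\}.\tag{S15}
$$

Choose a Hermite truncation $P$ of $f$ with $\|c^{\mathrm T}\nabla(f-P)\|\le\eta$. As in (S14), $ED_P^2\le t(\tau_j+\eta)^2$ and $ED_{f-P}^2\le t\eta^2$. The variable $D_P$ is a Gaussian polynomial of fixed degree, so $ED_P^4=O(t^2)$. Its sample mean square is therefore at most $t\{(\tau_j+\eta)^2+o_p(1)\}$. By Markov's inequality, that of $D_{f-P}$ is at most $t\eta$ with probability at least $1-\eta$. The triangle inequality and $\eta\to0$ prove (S15).

Under $P_k$, given the design, $\log(dP_k/dP_0)$ is normal with mean $S/(2\sigma^2)$ and variance $S/\sigma^2$. Choose $\theta$ with

$$
\gamma\tau_j^2/(4\sigma^2)<\theta<1-\beta .
$$

Since $nt\sim(\gamma/2)\log p$, (S15) gives $P_k(dP_k/dP_0>p^\theta)\to0$. This probability is the same for every $k$.

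Let $A_k$ be the event that the procedure retains coordinate $j$ of block $k$. The bound on the list size gives $\sum_kP_0(A_k)\le p^{\beta+o(1)}$. Hence

$$
\frac1M\sum_kP_k(A_k)\le o(1)+\frac{p^\theta}{M}\sum_kP_0(A_k)\le o(1)+p^{\theta+\beta-1+o(1)}\to0 .\qquad\blacksquare
$$

### S6. Proof of Corollary 1

A bounded nonconstant function is not a polynomial, so $\mathcal T_*=\mathcal T$. Let $Z_j=\pm X_{i(j)}$ have correlation $\rho\ge0$ with $X_j$. By Theorem 2,

$$
\|f_j(X_j)-f_j(Z_j)\|^2=2\sum_k\theta_{jk}^2(1-\rho^k)\le2(1-\rho)Ef_j'(X_j)^2=O_p(r_n^2).
$$

Fit additive piecewise polynomials of degree $d-1$ in the selected predictors. Use mesh $h$ on $[-\sqrt{2\log n},\sqrt{2\log n}]$, and the value zero outside. Whp, this space has dimension $K_n=O(\sqrt{\log n}/h)$, and its squared distance from $f$ is $O(r_n^2+h^{2d}+1/n)$.

Theorem 11.3 of Györfi et al. (2002) applies to a bounded regression function with bounded error variance. It states that least squares over a $K_n$-dimensional linear space, clipped at the known bound, has risk at most $CK_n(\log n+1)/n$ plus eight times that squared distance. Apply it conditionally on $\widehat{\mathcal T}$, with $h=(\log^{3/2}n/n)^{1/(2d+1)}$. ∎
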